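# Memory and the Curse of Dimensionality in Learning Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many episodes are needed to learn a time-discretized controlled diffusion in $\mathbb R^d$ to a fixed accuracy when only $d$ grows. The setting is that of Jin, Xu and Yang, whose regret bound becomes informative after exponentially many episodes. We prove two limits on improving it. First, even with identity volatility and horizon three, every learner that deploys Markov policies needs $d^{\Omega(\log d)}$ episodes. For constant volatility with ellipticity $\lambda$, the Markov sample complexity lies between $\exp(c\lambda^{-1}\log^2d)$ and $\exp(C\lambda^{-1}\log^4d)$. Polynomially many episodes suffice, uniformly in $\lambda$, if policies may recall earlier states, although the state is fully observed. Second, a known, arbitrarily small, state-dependent perturbation of the identity volatility forces every learner to use $\exp(\Omega(d/\log d))$ episodes. This exponent is optimal up to logarithms.

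## 1. Introduction

Reinforcement learning (RL) is attractive for stochastic control because it does not require the coefficients of the system to be known. In portfolio selection, hedging and queueing networks the state has many coordinates, so the dependence of a guarantee on the dimension matters as much as its order in the number of episodes.

Nonparametric RL theory has mainly developed in fixed dimension. Adaptive partitioning began with bandits [15] and was carried over to bounded Markov decision processes [14]. Jin, Xu and Yang [7] extended it to discretized diffusions on $\mathbb R^d$, with the aim of learning high-dimensional systems efficiently. Their algorithm, APL-Diffusion, has a regret bound of order at best $K^{(z+1)/(z+2)}$ over $K$ episodes. The zooming dimension $z$ is at least $d$, because every state has an optimal action. The bound therefore gives small average regret only when $K$ is exponential in $d$.

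The usual lower bounds do not show that this is necessary for diffusions. They spread the state over exponentially many separated cells. A diffusion started at a point is spread by Gaussian noise, and Lipschitz functions of a Gaussian vector can be learned to fixed accuracy from polynomially many samples [1]. This leads to the following question:

> *Can the guarantee of [7] be made polynomial in the dimension, and if not, which features of the model and of the learner prevent it?*

### 1.1. Our work and contributions

We fix the horizon, the action dimension, the Lipschitz constants and the accuracy, and start every episode at the origin. We identify two obstacles.

**Markov policies.** In [7], the learner deploys in each episode a policy that depends only on the current step and state. This restriction loses nothing when the model is known. We show that it has a superpolynomial cost when the model is learned. If the volatility is constant with ellipticity $\lambda\in[d^{-1/50},1]$, the number of episodes that Markov learners need satisfies
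$$
\exp\Big(\frac{\log^2d}{40\lambda}\Big)\le K_{\rm Mar}\le\exp\Big(\frac{C\log^4d}{\lambda}\Big).
$$
On the same class, history-dependent policies need only $d^C$ episodes, with $C$ independent of $\lambda$ (Theorems 5.1 and 5.3).

**State-dependent volatility.** Under the full assumptions of [7], memory does not remove the curse. We construct a volatility that is $\alpha$-Lipschitz and within $\alpha$ of the identity. With this volatility known and the drift zero, every learner needs $\exp(c\alpha^2d/\log d)$ episodes (Theorem 5.5). For the whole class, $\exp(Cd\log d)$ episodes suffice.

The first lower bound hides a sign. The drift writes a unit vector $v$ into the next state twice: as $vv^\top$, and as a random odd polynomial of degree about $\lambda^{-1}\log d$. The first copy reveals $v$ approximately, up to sign. The second settles the sign, but only for someone who knows the polynomial. A policy with memory reads $v$ from the previous state.

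The Markov upper bound rests on an entropy estimate of separate interest. Lipschitz images of a Gaussian vector, after Gaussian smoothing, form a class of quasi-polynomial metric entropy in total variation (Theorem 4.3).

### 1.2. Closely related literature

**Regret in continuous spaces.** Lower bounds for Lipschitz contextual bandits, with bounded [15] or unbounded [20] contexts, concern the exponent of $K$ in fixed dimension. Bounds polynomial in $d$ are available when the drift lies in a known kernel class of small information gain [8]. We assume only Lipschitz continuity.

**Lipschitz regression in high dimension.** The closest statistical work is that of Bizeul and Klartag [1]. They show that learning a Lipschitz function to accuracy $\epsilon$ under the Gaussian law takes $d^{\Theta(1/\epsilon^2)}$ samples, and they study log-concave designs; see also [5]. Our state laws are unknown and need not be log-concave. We borrow from [1] the use of random polynomials, and of smoothing to make them Lipschitz. That small entropy under each design does not imply learnability under an unknown design goes back to [3].

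**The role of memory.** Non-Markovian policies are known to help in maximum-entropy exploration [11] and in imitation learning [13]. Model-based and model-free learners are separated in [16]. We know of no earlier superpolynomial separation in sample complexity between Markov and history-dependent learners for a fully observed diffusion with additive rewards.

**Tools.** Polynomial approximation of denoisers was used to learn Gaussian mixtures in [4], and moment comparison for such mixtures appears in [18]. Polynomials with centered derivatives were combined with the Poincaré inequality in [10]. Our algorithm is the random-trajectory method of [9], and Lemma 5.2 adapts the argument of [12].

Section 2 describes the model and Section 3 the algorithm. Section 4 contains the approximation results, and Section 5 proves the regret bounds. Technical proofs are in the appendices.

## 2. Mathematical set-up

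Let $\mathcal A=[-1,1]^{d_{\mathcal A}}$. The state evolves in $\mathbb R^d$ by
$$
X_{h+1}=X_h+\mu_h(X_h,A_h)+\sigma_h(X_h,A_h)B_h,\qquad X_1=0,\qquad h<H,
$$
where the $B_h$ are independent standard Gaussian vectors. The fixed time step of [7] has been absorbed into the coefficients. At each step $h\le H$, the agent receives a reward $r_h$ with conditional mean $\bar R_h(X_h,A_h)$.

We write $|\cdot|$ for the Euclidean norm of the entries of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. Put ${\rm clip}(t)=\max\{-1,\min\{t,1\}\}$.

### 2.1. Value function, learners and evaluation criterion

A *policy* draws $A_h$ from a kernel that may depend on everything observed so far in the episode. It is *Markov* if this kernel depends only on $(h,X_h)$. Let $V^\pi$ be its expected total reward. Let $V_h^*,Q_h^*$ be the optimal value functions, and put ${\rm Gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$.

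A *learner* chooses the policy $\pi_k$ of episode $k$ from the complete record of earlier episodes and a random seed. It is *Markov* if every $\pi_k$ is Markov. APL-Diffusion is a Markov learner.

**Definition 2.1.** Let ${\rm Regret}(K)=\sum_{k\le K}(V_1^*(0)-V^{\pi_k})$. For a class $\mathcal M$ of models, $K_{\rm hist}(\mathcal M)$ is the least $K\ge1$ for which some learner has $\mathbb E\,{\rm Regret}(K)\le\epsilon K$ on all of $\mathcal M$. The quantity $K_{\rm Mar}(\mathcal M)$ is defined in the same way with Markov learners.

### 2.2. Standing assumptions

Fix $H\ge3$, $d_{\mathcal A}\ge1$, $L\ge1000$ and $\epsilon\in(0,1/3]$, and let $d\ge3$. The letter $C$ denotes constants depending only on $H,d_{\mathcal A},L,\epsilon$. The constants $c,C_0,C_1,\dots$ are absolute.

**Assumption 2.2 (Dynamics).** The maps $\mu_h$ and $\sigma_h$ are $L$-Lipschitz for the distance $|x-x'|+|a-a'|$, and have norm at most $L$ at $(0,0)$. Moreover, $\sigma_h\sigma_h^\top\succeq\lambda I$. As in [7], $\sigma_h$ is measured in operator norm.

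**Assumption 2.3 (Reward).** The map $\bar R_h$ is $L$-Lipschitz and $|\bar R_h(0,0)|\le L$. The reward noise is conditionally sub-Gaussian with variance proxy $L$.

Let $\mathcal M_d(\lambda)$ be the class of these models. For $\lambda>0$ it satisfies the assumptions of [7], with every moment order. Let $\mathcal M_d^{\rm add}(\lambda)$ be the subclass of *additive* models, in which each $\sigma_h$ is an unknown constant matrix.

### 2.3. Properties of the dynamics and value functions

**Proposition 2.4.** *On $\mathcal M_d(0)$, the function ${\rm Gap}_h$ is $\bar C$-Lipschitz with values in $[0,\bar C]$, where $1\le\bar C\le d^C$. On $\mathcal M_d^{\rm add}(0)$ one can take $\bar C\le C$. Every policy satisfies $\mathbb E^\pi|X_h|^2\le d^C$ and*
$$
V_1^*(0)-V^\pi=\sum_{h\le H}\mathbb E^\pi\,{\rm Gap}_h(X_h,A_h).\tag{2.1}
$$

The proof is in Appendix A.1. We call (2.1) the *loss* of $\pi$.

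We use the following standard facts about a standard Gaussian vector, matrix or tensor $G$; see [2, 17].

- **(G1)** ${\rm Var}f(G)\le\mathbb E|\nabla f(G)|^2$. If $f$ is $\ell$-Lipschitz with mean zero, then $\mathbb Ee^{tf(G)}\le e^{t^2\ell^2/2}$.
- **(G2)** If $|f|\le1$, then $x\mapsto\mathbb Ef(x+sG)$ is $s^{-1}$-Lipschitz.
- **(G3)** For $N\ge n$, the singular values of an $N\times n$ Gaussian matrix are within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **(G4)** A Gaussian tensor of order $p$, with all dimensions at most $n$, satisfies $\sup_{|v_i|=1}\langle G,v_1\otimes\dots\otimes v_p\rangle\le C_0p\sqrt n$ with probability at least $3/4$.

For (G4), the supremum is at most twice the maximum over $(2p)^{-1}$-nets of the spheres, which involves at most $(1+4p)^{np}$ standard Gaussian variables. We take $C_0\ge1$.

## 3. Algorithm design

All our upper bounds use one procedure with different policy classes. Let $\mathcal A_0\subset\mathcal A$ have $M$ points. Let $\Pi$ be a countable class of deterministic $\mathcal A_0$-valued policies. A policy *agrees* with a trajectory if it would have taken every action on it.

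> **Algorithm 1 (Explore, then select).**
> 1. For $N$ episodes, draw all actions independently and uniformly from $\mathcal A_0$.
> 2. For $\pi\in\Pi$, set $\widehat V(\pi)=\frac{M^H}{N}\sum_{k\le N}\mathbf 1\{\pi\text{ agrees with episode }k\}\sum_hr_h^k$.
> 3. In all later episodes, deploy a maximizer of $\widehat V$.

This learner is Markov whenever $\Pi$ consists of Markov policies. Say that $\Pi$ has *complexity* $\mathsf D\ge1$ if, for every $N$, it produces at most $(eN)^{\mathsf D}$ agreement patterns on any $N$ trajectories. A finite class has complexity $\max\{1,\log|\Pi|\}$.

**Proposition 3.1.** *Let $\mathcal M\subset\mathcal M_d(0)$. Suppose that $\Pi$ has complexity $\mathsf D$ and contains, for each model in $\mathcal M$, a policy of loss at most $\epsilon/2$. For a suitable $N$, Algorithm 1 has $\mathbb E\,{\rm Regret}(K)\le\epsilon K$ on $\mathcal M$ whenever $K\ge(dM\mathsf D)^C$.*

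The proof is in Appendix A.2.

For additive models, take $\mathcal A_0$ to be a net of mesh $\epsilon/(4H\bar C)$, and put $\eta_0=\epsilon/(8HM^H)$. Both $M$ and $\eta_0$ are then independent of $d$ and $\lambda$. For $\mathbf a\in\mathcal A_0^{h-1}$, let $X^{\mathbf a}_{1:h}$ be the path obtained by playing the fixed string $\mathbf a$.

**Lemma 3.2.** *In an additive model, suppose that functions $\hat g_h^{\mathbf a}$ satisfy*
$$
\mathbb E\big|\hat g_h^{\mathbf a}(X^{\mathbf a}_{1:h},a)-{\rm Gap}_h(X_h^{\mathbf a},a)\big|\le\eta_0\qquad(h\le H,\ \mathbf a\in\mathcal A_0^{h-1},\ a\in\mathcal A_0).\tag{3.1}
$$
*Then the policy that minimizes $\hat g_h^{\mathbf a}(X_{1:h},\cdot)$ over $\mathcal A_0$ after playing $\mathbf a$ has loss at most $\epsilon/2$. Ties are broken in a fixed order.*

*Proof.* Drive all paths by the same noise. If the policy has played $\mathbf a$, its path is $X_{1:h}^{\mathbf a}$. Its gap at step $h$ is then at most $\epsilon/(4H)$ plus twice the largest error over $a$. Bound this largest error by the sum over all $M^h$ pairs $(\mathbf a,a)$. By (2.1), the loss is at most $\epsilon/4+2HM^H\eta_0=\epsilon/2$. ∎

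## 4. Approximation of state and path laws

We now give two ways to meet (3.1) with a small class, first using the current state alone and then using the path.

### 4.1. The law of a single state

Call $X\in\mathbb R^N$ *$J$-small* if it is the image of a standard Gaussian vector under a $(64J)^{-1/2}$-Lipschitz map. Below, $J\ge1$ is an integer and $B$ is an independent standard Gaussian vector. Small vectors can be denoised by polynomials.

**Lemma 4.1.** *Let $X$ be $J$-small, $Y=X+B$ and $\varphi(X)\in L^2$. Let $p(Y)$ be the projection of $\varphi(X)$ on the polynomials in $Y$ of degree less than $J$. Then*
$$
\big\|\mathbb E[\varphi(X)\mid Y]-p(Y)\big\|_2\le2^{-J}\|\varphi(X)\|_2 .
$$

The best polynomial denoiser depends only on moments. Consequently, so does the smoothed law, up to a small error.

**Lemma 4.2.** *Let $X,X'\in\mathbb R^N$ be $J$-small, and let $\varrho\ge\max\{N,J,2\}$ bound $\|X\|_2$ and $\|X'\|_2$. If $|\mathbb EX^\beta-\mathbb EX'^\beta|\le\delta$ for all monomials of degree at most $2J$, then*
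$$
{\rm TV}(X+B,X'+B)^2\le4^{-J}\varrho^2+\varrho^{C_1J}\delta .
$$

A general Lipschitz image becomes $J$-small after conditioning on a slightly noisy copy of its Gaussian input. This gives the entropy bound.

**Theorem 4.3.** *Let $N,\Lambda\ge1$, $\eta\in(0,1)$ and $\varrho=100N\Lambda/\eta$. The $\Lambda$-Lipschitz maps $\Phi:\mathbb R^N\to\mathbb R^N$ with $|\Phi(0)|\le\Lambda$ can be partitioned into at most*
$$
\exp\exp\big(C_2\Lambda^2\log^4\varrho\big)
$$
*cells, such that ${\rm TV}(\Phi(G)+B,\Phi'(G)+B)\le\eta$ for $\Phi,\Phi'$ in the same cell.*

These three results are proved in Appendices B.1–B.3.

### 4.2. The law of the path

**Theorem 4.4.** *Let $Y_0$ be deterministic and $Y_t=F_t(Y_{t-1})+\xi_t$ for $1\le t\le T$. Assume that each $F_t$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, and that the $\xi_t$ are independent centered Gaussian vectors with covariance at most $I$. For every $1$-Lipschitz function $f$ of $Y=(Y_1,\dots,Y_T)$ and every integer $n\ge1$, there is a polynomial $q$ of degree at most $n^{5^{T-1}}$ with*
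$$
\|f(Y)-q(Y)\|_2\le17\,T^3\Lambda^{2T}n^{-1/2}.
$$

The proof is in Appendix B.4. Neither the dimension nor a lower bound on the noise enters.

## 5. Regret analysis

### 5.1. Upper bounds

**Theorem 5.1.** *The following bounds hold.*

*(a) $K_{\rm Mar}(\mathcal M_d^{\rm add}(\lambda))\le\exp(C\lambda^{-1}\log^4d)$ for $1/d\le\lambda\le1$.*

*(b) $K_{\rm hist}(\mathcal M_d^{\rm add}(0))\le d^C$.*

*(c) $K_{\rm Mar}(\mathcal M_d(0))\le\exp(Cd\log d)$.*

*Proof.* In each case we construct a class $\Pi$ and apply Proposition 3.1.

(a) Put $\eta=\eta_0/(5\bar C)$ and $s=\eta\sqrt\lambda$. Fix a model and a triple $(h,\mathbf a,a)$ with $h\ge2$, and let $f={\rm Gap}_h(\cdot,a)/\bar C$. Since $\sigma_{h-1}\sigma_{h-1}^\top\succeq s^2I$, we can realize $X_h^{\mathbf a}$ as $X=\Phi_0(G)+sB$. Here $\Phi_0$ is $C$-Lipschitz and $|\Phi_0(0)|\le C$.

Let $\bar f(x)=\mathbb Ef(x+sB)$. With one more independent standard Gaussian variable $B_0$, set $\xi=\bar f(\Phi_0(G))+sB_0$. By (G1),
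$$
\mathbb E|f(X)-\xi|\le2s\le2\eta.\tag{5.1}
$$
The vector $(X,\xi)/s$ is $\Phi(G)$ plus standard Gaussian noise, where $\Phi=(\Phi_0,\bar f\circ\Phi_0)/s$. After padding with unused coordinates, Theorem 4.3 applies with $N=dH$ and $\Lambda=C/\sqrt\lambda$.

The *type* of a model is the list of the cells of these maps over all triples, together with the numbers ${\rm Gap}_1(0,a)$ rounded down to multiples of $\eta_0$. Let $f'$ be the analogue of $f$ in another model of the same type. By (5.1) for that model and the total variation bound, $\mathbb E\min\{1,|f'(X)-\xi|\}\le3\eta$. Since $|f-f'|\le1$, we obtain $\mathbb E|f(X)-f'(X)|\le5\eta$.

Thus the gap functions of any model of the same type satisfy (3.1). Choose one model of each type, and let $\Pi$ consist of the policies that minimize their gaps over $\mathcal A_0$. These policies are Markov, and $\log|\Pi|\le\exp(C\lambda^{-1}\log^4d)$. Lemma 3.2 gives the required policy.

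(b) Apply Theorem 4.4 to the paths $X^{\mathbf a}_{2:h}/L$. It shows that (3.1) holds for polynomials $\hat g_h^{\mathbf a}(\cdot,a)$ of degree at most $C$ with rational coefficients. For $h=1$, constants suffice. Let $\Pi$ contain all policies of Lemma 3.2 built from such polynomials.

The decisions of such a policy are determined by at most $HM^{H+1}$ inequalities $q>0$, where each $q$ ranges over a vector space of dimension $\mathsf D_0\le d^C$. By Sauer's lemma, each inequality has at most $(N+1)^{\mathsf D_0}$ patterns on $N$ paths. Hence $\Pi$ has complexity $d^C$.

(c) For a large constant $C'$, take an action net of mesh $d^{-C'}$, and divide $[-d^{C'},d^{C'}]^d$ into $d^{Cd}$ cubes of side at most $d^{-C'}$. Let $\Pi$ consist of the Markov policies that are constant on each cube and on the complement of the box. Then $M\le d^C$ and $\log|\Pi|\le d^{Cd}$.

On each cube, play the net point nearest to an optimal action at its center. The gap is at most $\bar C(\sqrt d+1)d^{-C'}$ inside the box and at most $\bar C$ outside. By Proposition 2.4 and Chebyshev's inequality, the loss is at most $\epsilon/2$ if $C'$ is large. ∎

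### 5.2. An information inequality

Both lower bounds use models of the following form, indexed by a vector $\zeta$. Actions do not affect the path, whose law is $P_\zeta$. After step 3 the drift is zero and the volatility is $I$. All rewards vanish except
$$
r_3=A\,f_\zeta(X_3)+\mathcal N(0,1),\qquad|f_\zeta|\le1,
$$
where $A$ is the first coordinate of $A_3$.

Let $\gamma$ be the standard Gaussian law of $\zeta$, and let $\mathcal E$ be a set with $\gamma(\mathcal E)\ge1/2$. The function $f_\zeta$ need only be defined for $\zeta\in\mathcal E$. Given bounded functions $s_\zeta$, put
$$
{\rm Cor}_\pi(\zeta)=\mathbb E^\pi_\zeta[A\,s_\zeta(X_2)].
$$

**Lemma 5.2.** *Suppose that:*

1. *${\rm KL}(P_\zeta\|P_0)+1\le\mathsf I$ for all $\zeta\in\mathcal E$;*
2. *${\rm Cor}_\pi$ is odd and $\ell$-Lipschitz for every policy $\pi$ that the learner may deploy;*
3. *$\mathbb E|s_\zeta(X_2)|-2\mathbb E|f_\zeta(X_3)-s_\zeta(X_2)|\ge0.4$ when $\zeta\sim\gamma(\cdot\mid\mathcal E)$.*

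*Then $\sup_{\zeta\in\mathcal E}\mathbb E_\zeta\,{\rm Regret}(K)\ge K\big(0.4-\ell\sqrt{2K\mathsf I}\big)$.*

The proof is in Appendix C.1. We also use that $\mathbb E|{\rm clip}(G)|>0.63$ for a standard Gaussian scalar $G$.

### 5.3. Lower bound for Markov learners

**Theorem 5.3.** *Let $d$ exceed an absolute constant, and let $d^{-1/50}\le\lambda\le1$. For every Markov learner and every*
$$
1\le K\le\exp\Big(\frac{\log^2d}{40\lambda}\Big),
$$
*some model in $\mathcal M_d^{\rm add}(\lambda)$ has $\mathbb E\,{\rm Regret}(K)>K/3$. Its mean rewards lie in $[-1,1]$. When $\lambda=1$, its volatility is the identity at every step.*

*Proof.* Let $n=\lfloor\sqrt d\rfloor-1$, so that $n^2+n\le d$. Let $m$ be the least odd integer with $m\ge\lambda^{-1}\log n$. For large $d$ we have $m\le n^{1/20}$. All terms $o(1)$ below are uniform in $\lambda$.

**Step 1: the dynamics.** Let $\zeta$ be an $n\times n^m$ matrix, and put $\beta=1/(2C_0m^2)$. For a unit vector $v\in\mathbb R^n$, define the odd map
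$$
\phi_\zeta(v)=\beta n^{-1/2}\,\zeta v^{\otimes m}\in\mathbb R^n .
$$
Let $\mathcal E$ be the event in (G4), with $\zeta$ viewed as a tensor of order $m+1$. On $\mathcal E$, changing one factor at a time shows that $\phi_\zeta$ is $1$-Lipschitz on the sphere. It is also bounded by $1$.

For $x\in\mathbb R^d$, let $g$ be its first $n$ coordinates and let $v=g/|g|$. Define
$$
F_\zeta(x)=100\min\{2|g|,\sqrt n\}\,\big(vv^\top,\ \phi_\zeta(v),\ 0\big)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R^{d-n^2-n},
$$
with $F_\zeta(x)=0$ if $g=0$. On $\mathcal E$, the radial derivative is at most $200\sqrt2$ and the tangential derivative is at most $200\sqrt5$. So $F_\zeta$ is $800$-Lipschitz. Take
$$
\mu_1=0,\qquad\sigma_1=I,\qquad\mu_2(x,a)=F_\zeta(x)-x,\qquad\sigma_2=\sqrt\lambda\,I .
$$

From now on, $g$ and $v$ are those of $X_2$. Write $(Y,Z)$ for the first two blocks of $X_3$, and $(W,w)$ for those of $B_2$. Put $R=100\sqrt n$. By (G3), the event
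$$
\Omega=\{|g|\ge\sqrt n/2,\ \|W\|\le3\sqrt n,\ |w|\le3\sqrt n\}
$$
has probability $1-o(1)$. On this event,
$$
Y=R\,vv^\top+\sqrt\lambda\,W,\qquad Z=R\,\phi_\zeta(v)+\sqrt\lambda\,w.\tag{5.2}
$$

**Step 2: the reward.** We use the following form of the Davis–Kahan theorem [19, Corollary 1]. If $S,S'$ are symmetric and the two largest eigenvalues of $S$ differ by $\Delta>0$, then top unit eigenvectors $u,u'$ of $S,S'$ satisfy
$$
\min_\pm|u\pm u'|\le2^{3/2}\|S-S'\|/\Delta.\tag{5.3}
$$

Let $\eta=0.03\sqrt\lambda$. Let $\mathcal G$ be the set of pairs $(y,z)$ such that $|z|\le2R$ and $\|y/R-uu^\top\|\le\eta$ for some unit vector $u$. For such a pair, the two largest eigenvalues of $(y+y^\top)/(2R)$ differ by at least $1/2$. Let $\hat v$ be a top unit eigenvector. For $\zeta\in\mathcal E$, set
$$
f_\zeta(y,z)={\rm clip}\big(\langle z,\phi_\zeta(\hat v)\rangle\big)\cdot{\rm clip}\big(\sqrt n\,\hat v_1\big).
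$$
Both factors are odd in $\hat v$, so the choice of its sign does not matter.

For two points of $\mathcal G$, (5.3) lets us choose signs with $|\hat v-\hat v'|\le6|y-y'|/R$. The first factor then changes by at most $|z-z'|+12|y-y'|$, and the second by at most $0.06|y-y'|$. Hence $f_\zeta$ is $14$-Lipschitz on $\mathcal G$. Extend it by
$$
f_\zeta(\,\cdot\,)={\rm clip}\Big(\inf_{p\in\mathcal G}\{f_\zeta(p)+14|\cdot-p|\}\Big),
$$
and let it ignore the third block. The extension is measurable in $\zeta$, and the model belongs to $\mathcal M_d^{\rm add}(\lambda)$.

**Step 3: the reward is close to a known function of the previous state.** Let $s(X_2)={\rm clip}(\sqrt n\,v_1)$, and draw $\zeta$ from $\gamma(\cdot\mid\mathcal E)$. On $\Omega$ we have $(Y,Z)\in\mathcal G$. Choose the sign of $\hat v$ so that $\rho=\langle v,\hat v\rangle\ge0$. Applying (5.3) with $S=vv^\top$ gives
$$
|\hat v-v|\le2^{3/2}\eta,\qquad\rho\ge1-4\eta^2,\qquad\rho^m\ge e^{-0.004\lambda m}\ge n^{-1/4}.
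$$
By (5.2),
$$
\langle Z,\phi_\zeta(\hat v)\rangle=R\beta^2\,U+\sqrt\lambda\,\langle w,\phi_\zeta(\hat v)\rangle,\qquad U=\frac1n\langle\zeta v^{\otimes m},\zeta\hat v^{\otimes m}\rangle .
$$

The pair $(v,\hat v)$ depends only on $(g,W)$, so it is independent of $(\zeta,w)$. Given this pair, $U$ has mean $\rho^m$ and variance at most $2/n$ under $\gamma$. Therefore $U\ge n^{-1/4}/2$ except with probability $8n^{-1/2}$, and conditioning on $\mathcal E$ at most doubles this probability. Outside the exceptional event,
$$
R\beta^2U\ge cn^{1/4}m^{-4}\ge cn^{1/20}.
$$
The term containing $w$ is conditionally Gaussian with variance at most $1$. So the first factor of $f_\zeta(X_3)$ equals $1$ with probability $1-o(1)$.

The law of $(v,\hat v)$ on $\Omega$ is invariant under permutations of the $n$ coordinates. Hence
$$
\mathbb E[\mathbf 1_\Omega\,n(\hat v_1-v_1)^2]=\mathbb E[\mathbf 1_\Omega|\hat v-v|^2]\le8\eta^2 .
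$$
It follows that $\mathbb E|f_\zeta(X_3)-s(X_2)|\le0.09+o(1)$. Since $\sqrt n\,v_1$ converges in law to a standard Gaussian, condition 3 of Lemma 5.2 holds for large $d$.

**Step 4: Markov policies cannot follow this function.** For a Markov policy $\pi$, let $\bar\pi(x)$ be the mean of $A$ given $X_3=x$. Put $\tilde\pi(x)=\mathbb E\bar\pi(x+\sqrt\lambda B_2)$. For every $\zeta$,
$$
{\rm Cor}_\pi(\zeta)=\mathbb E\big[s(X_2)\,\tilde\pi(F_\zeta(X_2))\big].
$$
This is the only place where the Markov restriction is used. Since $m$ is odd, $F_{-\zeta}(-x)=F_\zeta(x)$, while $s(-x)=-s(x)$. Thus ${\rm Cor}_\pi$ is odd.

Let $\kappa=\|\mathbb E\,v^{\otimes m}(v^{\otimes m})^\top\|$. Bounding this by the Frobenius norm, with $v'$ an independent copy of $v$, gives
$$
\kappa^2\le\mathbb E\langle v,v'\rangle^{2m}=\frac{(2m-1)!!}{n(n+2)\cdots(n+2m-2)}\le\Big(\frac mn\Big)^m\le n^{-m/2}.
$$
By (G2),
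$$
|{\rm Cor}_\pi(\zeta)-{\rm Cor}_\pi(\zeta')|\le100\lambda^{-1/2}\,\mathbb E|(\zeta-\zeta')v^{\otimes m}|\le100\sqrt{\kappa/\lambda}\;|\zeta-\zeta'|.
$$
This is condition 2. On $\mathcal E$ we have $|F_\zeta-F_0|\le R$, so condition 1 holds with $\mathsf I=10^4n/\lambda$. For $K\le n^{m/8}$,
$$
\ell\sqrt{2K\mathsf I}\le10^4\sqrt{2n}\,\lambda^{-1}n^{-m/16}=o(1).
$$
Finally, $n^{m/8}\ge\exp(\log^2n/(8\lambda))\ge\exp(\log^2d/(40\lambda))$ for large $d$. Lemma 5.2 completes the proof. ∎

### 5.4. Lower bound under state-dependent volatility

A change of the volatility by $\alpha$ in operator norm can move the next state by order $\alpha\sqrt d$. We use this amplification to transmit many coordinates of $X_2$ accurately. For $\theta\in\mathbb R^m$, define the unit vector
$$
\psi(\theta)=\bigotimes_{j\le m}(\cos\theta_j,\sin\theta_j)\in\mathbb R^{2^m}.
$$

**Lemma 5.4.** *There are absolute constants $C_3,C_4\ge1$ with the following properties.*

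*(a) If $n\ge C_3m\log(em)$, there are a $4$-Lipschitz map $\Phi:\mathbb R^m\to\mathbb R^n$ with $|\Phi|\le2$, and a Borel map $\mathcal D$, such that*
$$
|\mathcal D(z)-\psi(\theta)|\le4|z-\Phi(\theta)|+\tfrac1{20}\qquad\text{for all }z,\theta .
$$

*(b) If $r\ge\max\{n,16\}$, there are $r\times r$ matrices $W_1,\dots,W_n$ with ${\rm tr}(W_iW_j^\top)=r\delta_{ij}$, such that $W(z)=\sum_iz_iW_i$ satisfies $\|W(z)\|\le C_4|z|$.*

The proof is in Appendix C.2.

**Theorem 5.5.** *Let $\alpha\in(0,1]$, and let $\alpha^2d$ exceed an absolute constant. There are dynamics with zero drift and an $\alpha$-Lipschitz volatility satisfying $\|\sigma_h-I\|\le\alpha/2$, for which the following holds. For every learner, even one that knows these dynamics, and every*
$$
1\le K\le\exp\Big(\frac{c\,\alpha^2d}{\log(\alpha^2d)}\Big),
$$
*some $1$-Lipschitz mean reward with values in $[-1,1]$ gives $\mathbb E\,{\rm Regret}(K)>K/3$. In particular, $K_{\rm hist}(\mathcal M_d(1/4))\ge\exp(cd/\log d)$ for large $d$.*

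*Proof.* Put $r=\lfloor d/3\rfloor$, $\beta=\alpha/(4C_4)$ and $n=\lfloor\beta^2r/320000\rfloor$. Let $m$ be the largest integer with $C_3m\log(em)\le n$. Then $m\le n\le r$ and $m\ge c\alpha^2d/\log(\alpha^2d)$. We may assume $m\ge25$.

Write $x^1,x^2,x^3$ for the first three blocks of $r$ coordinates of $x$, and $\theta(x)$ for its first $m$ coordinates. Take zero drift, $\sigma_1=I$, and
$$
\sigma_2(x)\,b=b+\big(0,\ 0,\ \beta\,W(\Phi(\theta(x)))\,b^2,\ 0\big),\qquad b\in\mathbb R^d .
$$
Lemma 5.4 gives the stated bounds on $\sigma_2$.

Let $\theta=\theta(X_2)$ and $Y=X_3+B'$, where $B'$ is an independent standard Gaussian vector. Given $\theta$, the pair $(Y^2,Y^3)$ is centered Gaussian with covariance at most $5I$, and
$$
\mathbb E[Y^3(Y^2)^\top\mid\theta]=\beta W(\Phi(\theta)).
$$
Define $\hat z_i(y)=\langle y^3,W_iy^2\rangle/(\beta r)$. The conditional mean of $\hat z_i(Y)$ is $\Phi_i(\theta)$. By (G1), its conditional variance is at most
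$$
\frac{5\,\mathbb E[|W_iY^2|^2+|W_i^\top Y^3|^2\mid\theta]}{\beta^2r^2}\le\frac{50}{\beta^2r}.
$$
So $\mathbb E|\hat z(Y)-\Phi(\theta)|\le1/80$, and Lemma 5.4(a) gives
$$
\mathbb E|\mathcal D(\hat z(Y))-\psi(\theta)|\le0.1.\tag{5.4}
$$

For $\zeta\in\mathcal E=\mathbb R^{2^m}$, set
$$
f_\zeta(x)=\mathbb E\,{\rm clip}\big\langle\zeta,\mathcal D(\hat z(x+B'))\big\rangle,\qquad s_\zeta(x)={\rm clip}\big\langle\zeta,\psi(\theta(x))\big\rangle .
$$
By (G2), $f_\zeta$ is $1$-Lipschitz. Since $\zeta$ is independent of the path, (5.4) implies $\mathbb E|f_\zeta(X_3)-s_\zeta(X_2)|\le0.1$. Also $\mathbb E|s_\zeta(X_2)|>0.63$. This verifies condition 3 of Lemma 5.2, and condition 1 holds with $\mathsf I=1$.

For any policy, the law of $(A,X_2)$ does not depend on $\zeta$, so ${\rm Cor}_\pi$ is odd. Moreover,
$$
\mathbb E\,\psi(\theta)\psi(\theta)^\top={\rm diag}\Big(\frac{1+e^{-2}}2,\frac{1-e^{-2}}2\Big)^{\otimes m}\preceq e^{-m/2}I,
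$$
so ${\rm Cor}_\pi$ is $e^{-m/4}$-Lipschitz. For $K\le e^{m/4}$, Lemma 5.2 gives regret at least $K(0.4-\sqrt2e^{-m/8})>K/3$. ∎

**Remark 5.6 (Comparison with the literature).** Table 1 collects the results. Under the assumptions of [7], the exponential number of episodes implicit in their bound can be improved by at most logarithmic factors in the exponent. For constant volatility with fixed ellipticity, it can be reduced to a quasi-polynomial number. It cannot be reduced to a polynomial number without leaving the Markov protocol of [7].

| Class | $\log K_{\rm Mar}$ | $\log K_{\rm hist}$ |
|---|---|---|
| $\mathcal M_d^{\rm add}(\lambda)$, $d^{-1/50}\le\lambda\le1$ | between $c\lambda^{-1}\log^2d$ and $C\lambda^{-1}\log^4d$ | at most $C\log d$ |
| $\mathcal M_d(1/4)$ | between $cd/\log d$ and $Cd\log d$ | between $cd/\log d$ and $Cd\log d$ |

*Table 1. Episodes needed for a fixed accuracy, for large $d$.*

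**Remark 5.7 (Scope).** We do not determine the power of $\log d$ in the first row. The upper bounds are statistical and make no claim about running time. They concern Lipschitz rewards, and their constants grow quickly with $H$ and $1/\epsilon$. The lower bounds use bounded Lipschitz rewards, so they apply to every growth order in [7]. All results are for a fixed time step. Theorem 5.3 uses a drift whose Lipschitz constant per step is a large absolute constant.

# Appendix

## A. Technical details in Sections 2 and 3

### A.1. Proof of Proposition 2.4

Drive the transitions from $(x,a)$ and $(x',a')$ by the same noise. The expected distance between the next states is at most $(1+L+L\sqrt d)(|x-x'|+|a-a'|)$. In an additive model, the term $L\sqrt d$ is absent.

Backward induction in the Bellman equation gives the stated Lipschitz bounds for $Q_h^*$, $V_h^*$ and ${\rm Gap}_h$. The gap vanishes at an optimal action and $\mathcal A$ is bounded, which bounds the gap.

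Linear growth of the coefficients gives $\mathbb E|X_{h+1}|^2\le Cd(1+\mathbb E|X_h|^2)$. Finally, $\mathbb E\,{\rm Gap}_h(X_h,A_h)=\mathbb E[V_h^*(X_h)-r_h-V_{h+1}^*(X_{h+1})]$ with $V^*_{H+1}=0$, and this telescopes to (2.1). ∎

### A.2. Proof of Proposition 3.1

The estimator $\widehat V(\pi)$ is unbiased. By Proposition 2.4, the total reward has second moment at most $d^C$. Apply symmetrization, followed by Massart's finite-class lemma conditionally on the data. This gives
$$
\mathbb E\sup_{\pi\in\Pi}|\widehat V(\pi)-V^\pi|\le2M^Hd^C\sqrt{\frac{2(\mathsf D+1)\log(eN)}N}.
$$
The right side is at most $\epsilon/8$ for some $N\le(dM\mathsf D)^C$. A maximizer of $\widehat V$ exists because $\widehat V$ takes finitely many values, and its expected loss is at most $3\epsilon/4$. Exploration costs at most $H\bar CN$, which is at most $\epsilon K/4$ in the stated range. ∎

## B. Technical details in Section 4

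### B.1. Proof of Lemma 4.1

Put $\tau=1/(64J)$. By (G1), ${\rm Var}\,f(X)\le\tau\mathbb E|\nabla f(X)|^2$ for smooth $f$. We apply this entrywise to tensors.

Let $e(Y)=\mathbb E[\varphi(X)\mid Y]-p(Y)$ and $u(x)=\mathbb Ee(x+B)$. The function $e(x+\cdot)$ is square integrable under the Gaussian law for almost every value $x$ of $X$. By Cauchy–Schwarz, $u$ is therefore finite and smooth everywhere. Since $\|e(Y)\|_2^2=\mathbb E[u(X)\varphi(X)]$, it suffices to prove
$$
\|u(X)\|_2\le2^{-J}\|e(Y)\|_2 .
$$

Set $a_j=\|\nabla^ju(X)\|_2$. The Hermite expansion in $B$ gives $\sum_ja_j^2/j!=\|e(Y)\|_2^2$. For a polynomial $q$ of degree less than $J$, write $\tilde q(x)=\mathbb Eq(x+B)$. The same expansion gives
$$
0=\mathbb E[e(Y)q(Y)]=\sum_i\frac1{i!}\,\mathbb E\langle\nabla^iu(X),\nabla^i\tilde q(X)\rangle.\tag{B.1}
$$
The map $q\mapsto\tilde q$ is a bijection of the polynomials of degree less than $J$.

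Fix $j<J$, and let $T=\mathbb E\nabla^ju(X)$. Choose $\tilde q$ of degree at most $j$ such that
$$
\nabla^j\tilde q=T,\qquad\mathbb E\nabla^i\tilde q(X)=0\quad(i<j).
$$
This is done by fixing its homogeneous parts in decreasing order of degree. Repeated use of the Poincaré inequality gives $\|\nabla^i\tilde q(X)\|_2\le\tau^{(j-i)/2}|T|$.

In (B.1), the term $i=j$ equals $|T|^2/j!$. In each term $i<j$ we may center $\nabla^iu(X)$, after which its norm is at most $\sqrt\tau\,a_{i+1}$. Hence
$$
|T|\le\sum_{i<j}J^{j-i}\tau^{(j-i+1)/2}a_{i+1},\qquad a_j\le|T|+\sqrt\tau\,a_{j+1}.
$$
Let $b_j=(4\sqrt\tau)^ja_j$ and $b^*=\max_{j\le J}b_j$. For $j<J$, these inequalities give
$$
b_j\le J\tau\sum_{l\ge0}(4J\tau)^l\,b^*+\frac{b^*}4\le\frac{b^*}2 .
$$
The maximum is therefore attained at $j=J$, and
$$
a_0\le b_J\le(16\tau)^{J/2}\sqrt{J!}\,\|e(Y)\|_2\le2^{-J}\|e(Y)\|_2.\qquad∎
$$

### B.2. Proof of Lemma 4.2

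For $t\in(0,1]$, let ${\rm mmse}_X(t)$ be the least mean squared error of estimating $X$ from $\sqrt tX+B$. Let $p$ be the best estimator whose components are polynomials of degree less than $J$. Define $p'$ likewise for $X'$. Put
$$
\ell_p(x)=\mathbb E|x-p(\sqrt tx+B)|^2,
$$
a polynomial of degree at most $2J$. Applying Lemma 4.1 to each coordinate gives
$$
\mathbb E\ell_p(X)\le{\rm mmse}_X(t)+4^{-J}\varrho^2,\qquad\mathbb E\ell_{p'}(X')\le{\rm mmse}_{X'}(t)+4^{-J}\varrho^2 .\tag{B.2}
$$

We next bound the sum of the absolute coefficients of $\ell_p$. As $p$ is a projection, $\mathbb E|p(\sqrt tX+B)|^2\le\varrho^2$. So some point $x_0$ satisfies $|x_0|^2+\mathbb E|p(x_0+B)|^2\le2\varrho^2$. Each component of $p(x_0+\cdot)$ is thus a combination of at most $(N+1)^J$ orthonormal Hermite polynomials, with coefficients at most $2\varrho$. Each of these Hermite polynomials has coefficient sum at most $J!$.

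Translation by $x_0$ multiplies coefficient sums by at most $(1+2\varrho)^J$. Coefficient sums are submultiplicative, and averaging over $B$ multiplies them by at most $(2J)!$. Hence $\ell_p$ has coefficient sum at most $\varrho^{C_1J}$. The same holds for $\ell_{p'}$.

Put $\delta'=\varrho^{C_1J}\delta$. The moment assumption and the optimality of $p$ give
$$
\mathbb E\ell_p(X')\le\mathbb E\ell_p(X)+\delta'\le\mathbb E\ell_{p'}(X)+\delta'\le\mathbb E\ell_{p'}(X')+2\delta'.
$$
Let $\bar X$ be $X$ or $X'$ according to a fair coin $S$. Using the estimator $p$ for $\bar X$, and then (B.2), we get
$$
{\rm mmse}_{\bar X}(t)\le\tfrac12\big({\rm mmse}_X(t)+{\rm mmse}_{X'}(t)\big)+4^{-J}\varrho^2+\delta'.
$$

The I-MMSE formula [6] states that $I(U;U+B)=\frac12\int_0^1{\rm mmse}_U(t)\,dt$ for every square-integrable vector $U$. Therefore
$$
I(S;\bar X+B)=I(\bar X;\bar X+B)-I(\bar X;\bar X+B\mid S)\le\tfrac12(4^{-J}\varrho^2+\delta').
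$$
By Pinsker's inequality, the left side is at least $\frac12{\rm TV}(X+B,X'+B)^2$. ∎

### B.3. Proof of Theorem 4.3

Set $J=\lceil2\log_2\varrho\rceil$, $\tau=1/(64J\Lambda^2)$ and $\delta=\varrho^{-C_1J-2}$. Write $G=\sqrt{1-\tau}\,G^0+\sqrt\tau\,G^1$ with independent standard Gaussian vectors. For fixed $g$, the vector
$$
X_g=\Phi(\sqrt{1-\tau}\,g+\sqrt\tau\,G^1)
$$
is $J$-small.

Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials, and put $c_{\alpha\beta}=\mathbb E[\mathsf h_\alpha(G)\Phi(G)^\beta]$. For multi-indices, $|\cdot|$ denotes the total degree. By Mehler's formula,
$$
m_\beta(g):=\mathbb EX_g^\beta=\sum_\alpha(1-\tau)^{|\alpha|/2}c_{\alpha\beta}\,\mathsf h_\alpha(g)\qquad\text{in }L^2 .
$$
For $|\beta|\le2J$, we have $\sum_\alpha c_{\alpha\beta}^2\le\mathbb E(\Lambda(1+|G|))^{4J}\le\varrho^{C_5J}$.

Let $C_6$ be a large absolute constant and $D=\lceil C_6J\tau^{-1}\log\varrho\rceil$. Round each $c_{\alpha\beta}$ with $|\alpha|\le D$ and $|\beta|\le2J$ down to a multiple of $(N+1)^{-D}\varrho^{-C_6J}$. Place two maps in the same cell if their rounded values coincide.

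There are at most $(N+1)^{D+2J}$ such values, each described by $O(D\log\varrho)$ bits. Since $D=O(\Lambda^2\log^3\varrho)$, the number of cells is as claimed.

For $\Phi,\Phi'$ in the same cell, and $C_6$ large enough,
$$
\sum_{|\beta|\le2J}\mathbb E|m_\beta(G^0)-m'_\beta(G^0)|^2\le(N+1)^{2J}\big(\varrho^{-2C_6J}+4e^{-\tau D}\varrho^{C_5J}\big)\le\frac{\eta\delta^2}4 .
$$
Also $\mathbb E|\Phi(G)|^2\le4\Lambda^2N\le\eta\varrho^2/8$, and likewise for $\Phi'$. By Markov's inequality, $X_g$ and $X_g'$ satisfy the hypotheses of Lemma 4.2 outside a set of $g$ of Gaussian measure $\eta/2$. For the remaining $g$, that lemma gives
$$
{\rm TV}(X_g+B,X_g'+B)\le\sqrt2/\varrho\le\eta/2 .
$$
Averaging over $g$ completes the proof. ∎

### B.4. Proof of Theorem 4.4

We give earlier steps much larger degrees than later ones. We then show that the resulting polynomials in $Y$ and in $\xi$ span nearly the same subspace of $L^2$.

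**Step 1: weighted degrees.** Choose coordinates at each time $t$ that diagonalize the covariance of $\xi_t$. A *letter* is a pair $\ell=(t,i)$ for which $\xi_\ell$ has variance $s_\ell^2>0$. Let $\mathcal Y$ be the map that sends $(\xi_\ell)_\ell$ to $(Y_\ell)_\ell$. It is block triangular with identity diagonal blocks, and so it is a bijection. It satisfies $\|\partial Y_{t'}/\partial\xi_t\|\le\Lambda^{t'-t}$ almost everywhere.

Put $n_T=n$ and $n_{t-1}=n_t^5$. For $\ell=(t,i)$, define the *cost* $c_\ell=1/(n_ts_\ell^2)\ge1/n_t$. Let $\partial_\ell$ be $n_t^{-1/2}$ times the partial derivative in coordinate $\ell$.

Let $\mathcal P_\rho$ be the span of the monomials whose exponents satisfy $\sum_\ell\alpha_\ell c_\ell<\rho$. Let $P_\rho$ be the orthogonal projection on $\mathcal P_\rho$ in $L^2(\xi)$, and put $P_\rho^\perp=I-P_\rho$. Members of $\mathcal P_1$ have degree less than $n_1=n^{5^{T-1}}$.

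The orthonormal Hermite polynomials of $\xi$ satisfy $\partial_\ell\mathsf h_\alpha=\sqrt{\alpha_\ell c_\ell}\,\mathsf h_{\alpha-e_\ell}$. For $u$ in the Gaussian Sobolev space and $\rho>0$, it follows that $\partial_\ell P_\rho u=P_{\rho-c_\ell}\partial_\ell u$ and
$$
\sum_\ell\|\partial_\ell P_\rho u\|_2^2\le\rho\|P_\rho u\|_2^2,\qquad\sum_\ell\|\partial_\ell P^\perp_\rho u\|_2^2\ge\rho\|P_\rho^\perp u\|_2^2.\tag{B.3}
$$

For a word $w=\ell_1\cdots\ell_j$, put $\partial_w=\partial_{\ell_1}\cdots\partial_{\ell_j}$ and $\rho(w)=1-\sum_ic_{\ell_i}$. Call $w$ *live* if $\rho(w)>0$. For a family $u=(u_w)$, define
$$
[u]_j^2=\sum_w\omega(w)\|u_w\|_2^2,\qquad\omega(w)=\prod_{i=0}^{j-1}\rho(\ell_1\cdots\ell_i)^{-1}.
$$
The sum is over the words of length $j$ whose proper prefixes are all live. Only finitely many lengths contribute.

**Step 2: an error recursion.** Fix $q\in\mathcal P_1$, and set
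$$
p=P_1(q\circ\mathcal Y),\qquad u_w=(\partial_wq)\circ\mathcal Y,\qquad e_w=u_w-\partial_wp .
$$
Both $u_w$ and $e_w$ vanish unless $w$ is live. The chain rule gives $\partial_\ell e_w=e_{w\ell}+z_{w\ell}$, where for $\ell=(t,i)$,
$$
z_{w\ell}=\sum_{\ell'=(t',i'):\ t'>t}\sqrt{\frac{n_{t'}}{n_t}}\;\frac{\partial Y_{\ell'}}{\partial\xi_\ell}\,u_{w\ell'}.\tag{B.4}
$$

Let $e_w^-=P_{\rho(w)}e_w$ and $e_w^+=e_w-e_w^-$. Since $\omega(w\ell)=\omega(w)/\rho(w)$, the inequalities (B.3) yield
$$
[e^-]_{j+1}\le[e^-]_j+[z]_{j+1},\qquad[e^+]_j\le[e^+]_{j+1}+[z]_{j+1}.
$$
We have $[e^-]_0=0$ by the choice of $p$, and $[e^+]_j=0$ for $j\ge n_1$. Iterating the first inequality forward and the second backward gives
$$
[e]_j\le\sum_{i\ge1}[z]_i\qquad\text{for every }j.\tag{B.5}
$$

**Step 3: the source term is small.** Put $S=\max_j[u]_j$. Let $S_{j,t}^2$ be the part of $[u]_j^2$ that comes from words whose last letter has time $t$. Since $\sqrt{n_t/n_{t-1}}=n_t^{-2}$, (B.4) implies
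$$
[z]_j\le T\Lambda^T\sum_{t\ge2}n_t^{-2}S_{j,t}.\tag{B.6}
$$

Let $w$ be a live word of length $j>2n_t$ whose last letter has time $t$. One of its first $2n_t$ letters costs less than $1/(2n_t)$. Exchange the first such letter with the last letter, and call the result $w'$. Then $w'$ is live and $u_{w'}=u_w$.

The exchange lowers $\rho$ by at least $1/(2n_t)$ on at least $j-2n_t$ proper prefixes, and leaves it unchanged on the others. Since $\rho\le1$,
$$
\omega(w)\le e^{-(j-2n_t)/(2n_t)}\omega(w').
$$
The map $w\mapsto w'$ is at most $2n_t$-to-one. Hence $S_{j,t}\le\sqrt{2n_t}\,e^{-(j-2n_t)/(4n_t)}S$. Using $S_{j,t}\le S$ for $j\le2n_t$, we get
$$
\sum_{j\ge1}S_{j,t}\le\big(2n_t+4n_t\sqrt{2n_t}\big)S\le8n_t^{3/2}S .
$$
With (B.5) and (B.6), this gives $[e]_j\le\delta S$ for all $j$, where $\delta=8T^2\Lambda^Tn^{-1/2}$.

**Step 4: conclusion.** Suppose first that $\delta\le1/2$. By (B.3), the family $(\partial_wp)$ has $[\,\cdot\,]_j\le\|p\|_2$ for every $j$. Thus $S\le\|p\|_2+\delta S$, and
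$$
\|q\circ\mathcal Y-p\|_2=[e]_0\le2\delta\|p\|_2.\tag{B.7}
$$
In particular, $p=0$ forces $q=0$. The linear map $q\mapsto p$ of the finite-dimensional space $\mathcal P_1$ is therefore onto.

As a function of $\xi$, the variable $g=f(Y)$ is $T\Lambda^T$-Lipschitz. We may assume it is centered, so that $\|g\|_2\le T\Lambda^T$ by (G1). By (B.3), $\|g-P_1g\|_2\le T\Lambda^Tn^{-1/2}$. Choose $q$ with $p=P_1g$. Then (B.7) gives
$$
\|g-q\circ\mathcal Y\|_2\le T\Lambda^T(n^{-1/2}+2\delta)\le17T^3\Lambda^{2T}n^{-1/2}.
$$
If $\delta>1/2$, the claimed bound exceeds $T\Lambda^T$, and a constant polynomial suffices. ∎

## C. Technical details in Section 5

### C.1. Proof of Lemma 5.2

Fix $k\le K$. Let $\mathbb P$ be the joint law of $\zeta\sim\gamma(\cdot\mid\mathcal E)$, the learner's seed and the first $k-1$ episodes. Under a second law $\mathbb Q$, let $\zeta\sim\gamma$ be independent of the seed and the episodes, and generate the episodes with path law $P_0$ and zero mean reward.

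The reward contributes at most $1/2$ to the divergence in each episode. The chain rule therefore gives
$$
{\rm KL}(\mathbb P\|\mathbb Q)\le\log2+(k-1)\mathsf I\le K\mathsf I .
$$
Under $\mathbb Q$, the policy $\pi_k$ is independent of $\zeta$. By condition 2 and (G1), $\mathbb E_{\mathbb Q}\exp(t\,{\rm Cor}_{\pi_k}(\zeta))\le e^{t^2\ell^2/2}$. The Donsker–Varadhan inequality yields
$$
\mathbb E_{\mathbb P}\,{\rm Cor}_{\pi_k}(\zeta)\le\inf_{t>0}\Big(\frac{K\mathsf I}t+\frac{t\ell^2}2\Big)=\ell\sqrt{2K\mathsf I}.
$$

The loss in episode $k$ is the mean of $|f_\zeta(X_3)|-Af_\zeta(X_3)$. Since $|A|\le1$, this quantity is at least
$$
|s_\zeta(X_2)|-A\,s_\zeta(X_2)-2|f_\zeta(X_3)-s_\zeta(X_2)|.
$$
Take expectations, use condition 3, and sum over $k$. ∎

### C.2. Proof of Lemma 5.4

(a) Let $\Phi=n^{-1/2}\Gamma\psi$, where $\Gamma$ is a Gaussian $n\times2^m$ matrix. The vectors $\partial_j\psi(\theta)=\psi(\theta+\frac\pi2e_j)$, $j\le m$, are orthonormal. So $\sqrt n\,D\Phi(\theta)$ is a Gaussian $n\times m$ matrix for each $\theta$.

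Put $\rho=1/(200\sqrt m)$. Take a grid in $(\mathbb R/2\pi\mathbb Z)^m$ with $\ell_1$ covering radius $\rho$ and at most $(700m^{3/2})^m$ points. For grid points $\theta_0,\theta_1$, consider the inequalities
$$
|\Phi(\theta_0)|\le\tfrac32,\qquad\|D\Phi(\theta_0)\|\le3,\qquad|\psi(\theta_0)-\psi(\theta_1)|\le2|\Phi(\theta_0)-\Phi(\theta_1)|.
$$
By (G3), each fails with probability at most $2e^{-cn}$. If $C_3$ is large, some $\Gamma$ satisfies all of them.

Let $S=\sup|\Phi|$. Since $\partial_j\Phi(\theta)=\Phi(\theta+\frac\pi2e_j)$, both $\Phi$ and each $\partial_j\Phi$ are $S$-Lipschitz for the $\ell_1$ distance. Hence $S\le\frac32+S\rho$, so $S\le2$. It follows that $\|D\Phi\|\le3+2\rho\sqrt m\le4$ everywhere.

Let $\mathcal D(z)=\psi(\hat\theta)$, where $\hat\theta$ is the first grid point that minimizes $|z-\Phi(\cdot)|$. Given $\theta$, choose a grid point $\theta_0$ within $\rho$ of it. Then
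$$
|\mathcal D(z)-\psi(\theta)|\le2|\Phi(\hat\theta)-\Phi(\theta_0)|+\rho\le4|z-\Phi(\theta_0)|+\rho\le4|z-\Phi(\theta)|+9\rho,
$$
and $9\rho\le1/20$.

(b) Let $G_1,\dots,G_n$ be independent Gaussian $r\times r$ matrices. Apply (G4) with $p=3$, and apply (G3) to the $r^2\times n$ matrix whose columns are the $G_i$. With positive probability, for all $z$,
$$
\Big\|\sum_iz_iG_i\Big\|\le3C_0\sqrt r\,|z|,\qquad\Big|\sum_iz_iG_i\Big|\ge\frac r2\,|z| .
$$
The span of the $G_i$ then has dimension $n$, and every $W$ in it satisfies $\|W\|\le6C_0|W|/\sqrt r$. Take an orthogonal basis $W_1,\dots,W_n$ of this span with $|W_i|=\sqrt r$, and set $C_4=6C_0$. ∎
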